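# Lagrangian duality and pointwise cone convexlike functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frenk and Kassay derived strong Lagrangian duality for problems with a cone constraint in $\mathbb R^m$ from closely convexlike data, a regularity condition and Slater's condition. The first hypothesis restricts mixtures of two points at all right-hand sides simultaneously. We show that it can be tested one right-hand side at a time. We assume only a measurability condition, which holds for Borel data and whenever the cone has interior points. For almost every feasible right-hand side, strong duality then holds if and only if no mixture of two points improves the optimal value there. If the constraint function is bounded, such mixtures close at least a fraction $\epsilon$ of the duality gap at all feasible right-hand sides in a bounded region, except for a set of measure $O(\epsilon^\gamma)$. The exponent $\gamma>0$ depends only on the dimension, and the bound is independent of the objective. At a prescribed right-hand side, strong duality holds if the two-point test is passed there, and is passed to first order on a set of feasible right-hand sides of upper density greater than $1/2$. Both the order and the threshold $1/2$ are best possible.

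## 1 Introduction.

Let $D$ be a nonempty set, $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ functions, and $K\subseteq\mathbb R^m$ a nonempty convex cone with dual cone $K^*$. The cone need not be closed and may have empty interior. For a right-hand side $y\in\mathbb R^m$ we study the problem
$$p(y):=\inf\{f(x):x\in D,\ y-F(x)\in K\}\tag{$P_y$}$$
and its Lagrangian dual
$$d(y):=\sup_{\lambda\in K^*}\ \inf_{x\in D}\{f(x)+\lambda^\top(F(x)-y)\}.\tag{$D_y$}$$
We call $y$ *feasible* if $y\in F(D)+K$. We assume that $\mathbf 0$ is feasible and write $v(P)=p(\mathbf 0)$ and $v(D)=d(\mathbf 0)$. *Strong duality* at $y$ means that $p(y)=d(y)$ and that the dual supremum is attained.

Put $H:=(F,f)$. This function is *closely $K\times\mathbb R_+$-convexlike* if $cl(H(D)+(K\times\mathbb R_+))$ is convex. Under this hypothesis Frenk and Kassay [7, Theorem 24] proved that $v(D)=\overline p(\mathbf 0)$, where $\overline p$ is the lower semicontinuous hull of $p$. Suppose in addition that
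$$ri\big(cl(H(D)+(K\times\mathbb R_+))\big)\subseteq H(D)+(K\times\mathbb R_+).\tag{1}$$
Then [7, Theorem 25] gives $v(D)=\lim_{t\downarrow0}p(ty_1)$ for $y_1\in ri(F(D)+K)$, and it gives strong duality at $\mathbf 0$ under Slater's condition $\mathbf 0\in ri(F(D)+K)$. Other sufficient conditions use global near or almost convexity (cf. [1], [2], [11]). Necessary and sufficient conditions are also known, but for several constraints they involve the convex hull of the image or mixtures of arbitrarily many points (cf. [6], [15], and [5] for one constraint).

We keep to mixtures of two points, as in the definition of a convexlike function, and we fix the right-hand side. Let
$$p_2(y):=\inf\{\alpha f(x_1)+(1-\alpha)f(x_2):\ x_1,x_2\in D,\ 0<\alpha<1,\ y-\alpha F(x_1)-(1-\alpha)F(x_2)\in K\}.\tag{2}$$
Then $d\le p_2\le p$, so the *defect* $p(y)-p_2(y)$ is a lower bound for the gap $p(y)-d(y)$.

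Our main result, Theorem 8, is a converse which holds whenever $p$ and $p_2$ are measurable. At almost every feasible $y$, zero defect is equivalent to strong duality. If $F$ is bounded, then in any bounded region the gap is at most $\epsilon^{-1}$ times the defect outside a set of measure $O(\epsilon^\gamma)$, uniformly in $f$. Theorem 9 treats the prescribed right-hand side $\mathbf 0$. It obtains the conclusions of [7, Theorems 24 and 25] from local first-order conditions and contains both theorems. We do not determine the best exponent $\gamma$.

The closest quantitative results compare norms of the gap and the defect. The Hyers–Ulam theorem, whose sharp form is in [4], compares their suprema. Van Hintum, Spink and Tiba [9] compare their integrals, using mixtures with equal weights. These estimates need the defect on the whole domain, whereas we compare the two quantities at the same point. Example 12 shows that equal weights do not allow this. At a point where $p$ is differentiable, zero defect implies zero gap by the classical argument behind the Weierstrass necessary condition, in which one weight tends to zero. That argument gives no uniform estimate, and it does not apply to the irregular value functions that occur when $K$ has empty interior.

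In Section 2 we estimate the defect of a function on a simplex. In Section 3 we pass to biconjugate functions and then to Lagrangian duality. The measure estimate on which these results rest is proved in the Appendix by an entropy argument.

## 2 On the two-point defect of a function.

In this section $p:\mathbb R^m\to[-\infty,\infty]$ is any function with $dom(p):=\{p<\infty\}$ nonempty. Let $C:=co(dom(p))$ and $k:=\dim C$. If $k=0$, then $p$ equals its biconjugate $p^{**}$ on $dom(p)$, so we assume $k\ge1$. The symbol $|\cdot|$ and the words "almost every" refer to Lebesgue measure on $aff(C)$. We write $B$ for the closed unit ball of the linear space parallel to $aff(C)$. Throughout,
$$M:=120^{12}k^{18},\qquad \gamma:=\frac1{2(k+1)M}.\tag{3}$$
These constants have not been optimized. Define
$$p_2(y):=\inf\{\alpha p(y_1)+(1-\alpha)p(y_2):\ y_1,y_2\in dom(p),\ 0<\alpha<1,\ \alpha y_1+(1-\alpha)y_2=y\}.\tag{4}$$
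If $co(p)$ denotes the greatest convex minorant of $p$, then $p^{**}\le co(p)\le p_2\le p$.

**Definition 1** *For $y\in dom(p)$ the defect and the gap of $p$ are $\delta_p(y):=p(y)-p_2(y)$ and $g_p(y):=p(y)-p^{**}(y)$. Both are taken to be zero if $p(y)=-\infty$. The function $p$ is called admissible if $p$ and $p_2$ are Lebesgue measurable on $aff(C)$.*

**Lemma 2** *The function $p$ is admissible in each of the following cases.*

*(a) Its strict epigraph is an analytic set. This includes all lower semicontinuous functions.*

*(b) There is a convex cone $K$ with nonempty interior such that $p(y+z)\le p(y)$ for all $y\in\mathbb R^m$ and $z\in K$.*

*Proof.* (a) If $E$ is the strict epigraph of $p$, then that of $p_2$ is a continuous image of $E\times E\times(0,1)$. The strict sublevel sets of both functions are therefore analytic, and hence Lebesgue measurable (cf. [12]).

(b) Every strict sublevel set $U$ of $p$ or $p_2$ satisfies $U+K\subseteq U$. Hence $y+int(K)\subseteq int(U)$ for $y\in cl(U)$. The boundary of $U$ thus has no point of density one. It is a null set, and so $U$ is measurable. $\square$

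The next lemma shows that, above an affine function which dominates $p$ at the vertices of a simplex, the defect is rarely small.

**Lemma 3** *Let $p$ be admissible, $T\subseteq aff(C)$ a $k$-simplex, and $\ell$ an affine function with $\ell\ge p$ at the vertices of $T$. For $\epsilon>0$ put*
$$A(T,\epsilon):=\{y\in ri(T):\ \ell(y)<p(y)<\infty,\ \ \delta_p(y)\le\epsilon\,(p(y)-\ell(y))\}.$$
*For each $0<r\le1$ the set $ri(T)$ has a countable partition into Borel cells $G$ of diameter at most $2r\,diam(T)$ such that*
$$|A(T,\epsilon)\cap G|\le30\,(\epsilon/r)^\gamma\,|G|.\tag{5}$$
*In particular, $|A(T,\epsilon)|\le30\,\epsilon^\gamma|T|$.*

*Proof.* Let $v_0,\dots,v_k$ be the vertices, and let $\beta_0,\dots,\beta_k$ be the barycentric coordinates of $y\in ri(T)$. The formulas $x_j=\log(\beta_0/\beta_j)$, $1\le j\le k$, define a diffeomorphism from $ri(T)$ onto $\mathbb R^k$. The Jacobian of its inverse is a constant multiple of $\beta_0\cdots\beta_k$.

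As cells we take the preimages of the half-open cubes of a grid of side $r/(k+1)$. On a cell each $\beta_j$ varies by a factor at most $e^{2r/(k+1)}\le e^r$. Hence the Jacobian varies by a factor at most $e^2$, and the diameter is at most $(e^r-1)\,diam(T)\le2r\,diam(T)$.

Relation (5) is trivial for $\epsilon>1/2$, so let $\epsilon\le1/2$. Let $w_1,\dots,w_k$ be the unit vectors of $\mathbb R^k$ and $w_0:=-(w_1+\dots+w_k)$. Suppose that $y,y'\in A(T,\epsilon)$ have coordinates $x$ and $x+tw_i$, where $t>0$ and $0\le i\le k$. With $\alpha:=1-\beta_i(1-e^{-t})$ we have
$$\beta_i'=e^{-t}\beta_i/\alpha,\qquad\beta_j'=\beta_j/\alpha\quad(j\ne i),\qquad y=\alpha y'+(1-\alpha)v_i.$$
Therefore $p_2(y)\le\alpha p(y')+(1-\alpha)\ell(v_i)$. For $u:=p-\ell$ this gives $(1-\epsilon)u(y)\le\alpha u(y')$. On the image of $A(T,\epsilon)$ define
$$h(x):=(k+1)\log u(y)-\sum_{j=0}^k\log\beta_j.$$
Then
$$h(x+tw_i)-h(x)=t+(k+1)\log\frac{\alpha u(y')}{u(y)}\ge t-2(k+1)\epsilon.$$
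By Theorem 13 in the Appendix, the image of $A(T,\epsilon)$ occupies a fraction at most $2(2(k+1)^2\epsilon/r)^\gamma\le4(\epsilon/r)^\gamma$ of each cube. Since $4e^2<30$, relation (5) follows. The last assertion is the sum of these inequalities for $r=1$. $\square$

For a convex set $V\subseteq aff(C)$, let $p_V$ be the greatest convex minorant of the function equal to $p$ on $V$ and to $\infty$ elsewhere. Its domain is $C_V:=co(V\cap dom(p))$. The following reduction to simplices is of a standard kind (cf. [9, Section 2]).

**Lemma 4** *If $\dim C_V=k$, there are polyhedral convex functions $\ell_1\ge\ell_2\ge\cdots$ converging to $p_V$ on $ri(C_V)$ with the following property. The set $dom(\ell_n)\subseteq V$ is a finite union of nonoverlapping $k$-simplices, on each of which $\ell_n$ is affine and satisfies $\ell_n\ge p$ at the vertices.*

*Proof.* Choose a dense sequence $(z_j,r_j)$ in $epi(p)\cap(V\times\mathbb R)$ and define $\ell_n$ by
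$$epi(\ell_n)=co\{(z_j,r_j):j\le n\}+(\{\mathbf 0\}\times\mathbb R_+).$$
Discard the finitely many $n$ with $\dim dom(\ell_n)<k$. The simplices are obtained by triangulating the nonvertical facets of $epi(\ell_n)$ without new vertices and projecting them.

The union of the sets $epi(\ell_n)$ is a dense convex subset of $epi(p_V)$. It therefore contains
$$ri(epi(p_V))=\{(y,r):y\in ri(C_V),\ r>p_V(y)\}$$
(cf. [14, Theorem 6.3 and Lemma 7.3]). This proves the convergence. $\square$

## 3 Biconjugate functions, Lagrangian duality and the two-point defect.

We first continue with an arbitrary function $p$, and afterwards specialize to the value function of $(P_y)$. We use the following facts, none of which requires $p$ to be convex (cf. [14, Theorems 7.2, 7.4, 7.5, 12.2 and 23.4]). For $y\in ri(C)$ we have $p^{**}(y)=co(p)(y)$, and the supremum defining $p^{**}(y)$ is attained. Moreover,
$$p^{**}(y_0)=\lim_{t\downarrow0}p^{**}(y_0+t(y_1-y_0))\qquad(y_0\in C,\ y_1\in ri(C)).\tag{6}$$
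These statements include the case $p^{**}\equiv-\infty$, in which every multiplier is optimal.

**Theorem 5** *If $p$ is admissible, $V\subseteq aff(C)$ is compact and convex, and $\epsilon>0$, then*
$$\big|\{y\in V:\ p(y)\in\mathbb R,\ \ \delta_p(y)<\epsilon\,(p(y)-p_V(y))\}\big|\le30\,\epsilon^\gamma|V|.\tag{7}$$

*Proof.* The set in (7) lies in $C_V$, so we may assume that $\dim C_V=k$. Take $\ell_n$ from Lemma 4 and put
$$E_n:=\{y\in dom(\ell_n):\ p(y)\in\mathbb R,\ \ \delta_p(y)<\epsilon\,(p(y)-\ell_n(y))\}.$$
Applying Lemma 3 to each simplex gives $|E_n|\le30\epsilon^\gamma|V|$. The sets $E_n$ increase, and their union contains every point of the set in (7) that lies in $ri(C_V)$. The relative boundary of $C_V$ is a null set, and (7) follows. $\square$

To obtain information at a given point, we measure how often the defect vanishes to first order near it.

**Definition 6** *For admissible $p$ and $y_0\in aff(C)$, the convexity density of $p$ at $y_0$ is*
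$$\rho_p(y_0):=\lim_{\epsilon\downarrow0}\ \limsup_{r\downarrow0}\ \frac{|\{y\in dom(p)\cap(y_0+rB):\ \delta_p(y)\le\epsilon r\}|}{|rB|}.$$

Thus $\rho_p(y_0)\ge\rho$ whenever $\delta_p(y)=o(\|y-y_0\|)$ along a measurable subset of $dom(p)$ with upper density $\rho$ at $y_0$.

**Theorem 7** *Let $p$ be admissible.*

*(a) If $y_0\in ri(C)$ and $\rho_p(y_0)>0$, then $p^{**}(y_0)=\overline p(y_0)$.*

*(b) If $\rho_p(y_0)>1/2$, then $y_0\in ri(C)$ and $p^{**}(y_0)=p_2(y_0)$.*

*Proof.* At a point outside $ri(C)$ the convex set $C$ has upper density at most $1/2$. Hence $y_0\in ri(C)$ in both cases.

Fix a real number $a>p^{**}(y_0)$ and apply Lemma 4 with $V=aff(C)$. For large $n$ we have $\ell_n(y_0)<a$, and $\ell_n$ is finite at the vertices of a small $k$-simplex in $ri(C)$ surrounding $y_0$. Fix such an $n$. There is then some $b>0$ with $\ell_n\le a-b$ near $y_0$ in $aff(C)$.

For small $r>0$ consider
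$$N:=\{y\in y_0+rB:\ a<p(y)<\infty,\ \ \delta_p(y)\le\epsilon r\}.$$
On $N$ we have $p-\ell_n>b$. Up to a null set, $N$ is therefore covered by the sets $A(T,\epsilon r/b)$, where $T$ runs over the simplices of $\ell_n$. Put $\Delta:=diam(dom(\ell_n))$. The cells of Lemma 3 that meet $y_0+rB$ lie in $y_0+(1+2\Delta)rB$. By (5),
$$|N|\le30\,(\epsilon/b)^\gamma(1+2\Delta)^k\,|rB|.$$
Letting first $r\downarrow0$ and then $\epsilon\downarrow0$, we obtain
$$\limsup_{r\downarrow0}\frac{|\{p\le a\}\cap(y_0+rB)|}{|rB|}\ge\rho_p(y_0).\tag{8}$$

If $\rho_p(y_0)>0$, relation (8) gives $\overline p(y_0)\le a$. If $\rho_p(y_0)>1/2$, the set $\{p\le a\}$ fills more than half of some ball centred at $y_0$. It then contains two points with midpoint $y_0$, and so $p_2(y_0)\le a$. Since $a>p^{**}(y_0)$ was arbitrary and $p^{**}\le\min\{\overline p,p_2\}$, both assertions follow. $\square$

From now on $p$ is the value function of $(P_y)$, and we write $\delta=\delta_p$ and $g=g_p$. We have $dom(p)=F(D)+K$. By [7, Lemma 23], $d=p^{**}$, and $(D_y)$ is solvable when the supremum defining $p^{**}(y)$ is attained. In particular, $(D_y)$ is solvable for every $y\in ri(C)$.

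Definitions (2) and (4) agree. One inequality follows from the convexity of $K$. For the other, if $y=\alpha F(x_1)+(1-\alpha)F(x_2)+z$ with $z\in K$, take $y_j=F(x_j)+z$.

The strict epigraph of $p$ is $H(D)+(K\times(0,\infty))$. By Lemma 2, $p$ is admissible if $D$ is a Borel subset of a Polish space and $f$, $F$ and $K$ are Borel. It is also admissible for arbitrary $D$, $f$ and $F$ if $int(K)\neq\emptyset$. We can now state the two main results.

**Theorem 8** *Let the value function $p$ be admissible.*

*(a) For almost every feasible $y$, strong duality holds at $y$ if and only if $p_2(y)=p(y)$.*

*(b) If $R:=diam(F(D))$ is finite, then for every compact convex $W\subseteq aff(C)$ and every $\epsilon>0$,*
$$\big|\{y\in W\cap(F(D)+K):\ \delta(y)<\epsilon\,g(y)\}\big|\le30\,\epsilon^\gamma\,|W+RB|.\tag{9}$$

*Proof.* (a) Necessity holds at every $y$, because $d\le p_2\le p$. Conversely, suppose that $y\in ri(C)$ is feasible and $\delta(y)=0<g(y)$. Then $p(y)$ is finite and exceeds $co(p)(y)$. Hence $p(y)>p_V(y)$ for some ball $V=nB$, $n\in\mathbb N$, containing $y$. For this $V$ the point $y$ belongs to the set in (7) for every $\epsilon>0$. All such points therefore lie in a countable union of null sets. The relative boundary of $C$ is also null, and the dual is solvable on $ri(C)$.

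(b) Put $V:=W+RB$. We claim that $p_V=co(p)$ on $W$. Let $y\in W$ be a finite convex combination $y=\sum_j\beta_j(F(x_j)+z_j)$ with $x_j\in D$ and $z_j\in K$. Put $z:=\sum_j\beta_jz_j\in K$ and $y_j:=F(x_j)+z$. Then
$$y=\sum_j\beta_jy_j,\qquad\|y_j-y\|\le R,\qquad p(y_j)\le f(x_j).$$
Thus $p_V(y)\le\sum_j\beta_jf(x_j)$, and taking the infimum proves the claim. Consequently $p_V=d$ on $W\cap ri(C)$, and (9) follows from Theorem 5. $\square$

Theorem 8 has content when the feasible right-hand sides have positive measure in their affine hull. This is so under Slater's condition and whenever $int(K)\ne\emptyset$.

**Theorem 9** *Let $\mathbf 0\in F(D)+K$.*

*(a) Let $\varphi=\overline p$, or let $\varphi=p$ if $p$ is admissible. Suppose that $\rho_\varphi(t_jy_1)>0$ for some $y_1\in ri(C)$ and some sequence $t_j\downarrow0$ in $(0,1]$. Then*
$$v(D)=\overline p(\mathbf 0)=\lim_{j\to\infty}\overline p(t_jy_1).$$
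*In particular, if $\mathbf 0\in ri(C)$ and $\rho_\varphi(\mathbf 0)>0$, then $v(D)=\overline p(\mathbf 0)$ and the dual is solvable.*

*(b) If $p$ is admissible and $\rho_p(\mathbf 0)>1/2$, then the dual is solvable and $v(D)=p_2(\mathbf 0)$. Hence strong duality holds at $\mathbf 0$ if and only if $\delta(\mathbf 0)=0$.*

*Proof.* The function $\overline p$ is admissible by Lemma 2. Replacing $p$ by $\overline p$ does not change $p^{**}$, $\overline p$ or $ri(C)$. Since $t_jy_1\in ri(C)$, Theorem 7(a) and relation (6) give
$$\overline p(t_jy_1)=p^{**}(t_jy_1)\longrightarrow p^{**}(\mathbf 0)=v(D).$$
By lower semicontinuity $\overline p(\mathbf 0)\le v(D)$, and the reverse inequality always holds. The special case is $y_1=\mathbf 0$. Part (b) is Theorem 7(b) with $y_0=\mathbf 0$. $\square$

To recover the results of Frenk and Kassay, let $H$ be closely $K\times\mathbb R_+$-convexlike. Then $\overline p$ is convex [7, Theorem 22], so $\rho_{\overline p}=1$ on $ri(C)$. Since $ri(F(D)+K)\subseteq ri(C)$, Theorem 9(a) yields [7, Theorem 24].

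If (1) also holds, then $p=\overline p$ on $ri(C)$ [7, Theorem 19]. From $\overline p\le p_2\le p$ we see that $p$ is admissible, with $\delta=0$ and $\rho_p=1$ on $ri(C)$. Parts (a) and (b) now give the two assertions of [7, Theorem 25]. No extra measurability assumption is needed in either case.

For an admissible $p$ that is differentiable at $\mathbf 0$ relative to $aff(C)$, the conditions $\rho_p(\mathbf 0)>1/2$ and $\delta(\mathbf 0)=0$ are also necessary for strong duality. Indeed, an optimal multiplier then gives an affine minorant of $p$ that is tangent at $\mathbf 0$, so that $\delta(y)\le g(y)=o(\|y\|)$. For instance, Theorem 9(b) covers $p(y)=\|y\|^2(2+\sin\|y\|^{-1})$, $p(\mathbf 0)=0$, which is continuous and is not convex on any ball around $\mathbf 0$.

We close with three examples that mark the limits of these results. In each of them $K=\{\mathbf 0\}$ and $F(x)=x$.

**Example 10** Let $m\ge2$, and let $T$ be an $m$-simplex with vertices $v_i$ whose interior contains a closed ball $U$ centred at $\mathbf 0$. Choose $c\in\mathbb R^m$ with $|c^\top v_i|\ge1$ for all $i$. Let $D:=U\cup\{v_0,\dots,v_m\}$, with $f(v_i):=0$ and $f(x):=1+|c^\top x|$ on $U$. Then $d=0$ and $g\ge1$ on $U$.

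Fix $y\in U$. It is not a mixture of two vertices, and mixtures of two points of $U$ have value at least $1$. A mixture $y=\alpha x+(1-\alpha)v_i$ with $x\in U$ has value
$$\alpha+|c^\top(y-(1-\alpha)v_i)|\ge1-|c^\top y|.$$
Hence $\delta(y)\le2|c^\top y|$ on $U$.

The defect vanishes on a hyperplane section of $U$, so "almost every" cannot be omitted in Theorem 8(a). For $W=U$ and small $\epsilon$, the set in (9) has measure at least a constant times $\epsilon$, so no exponent larger than $1$ is possible. Finally, $\delta(\mathbf 0)=0$, $\delta(y)=O(\|y\|)$ and Slater's condition holds, while $v(D)<\overline p(\mathbf 0)=v(P)$. Thus $o(\|y\|)$ cannot be weakened to $O(\|y\|)$ in the hypothesis of Theorem 9.

**Example 11** Identify $\mathbb R^2$ with $\mathbb C$ and let $D:=\{0\}\cup\{x:\operatorname{Re}x^3>0\}$. Put $f(0):=1$ and $f:=0$ elsewhere. No line through $0$ meets $D$ on both sides of $0$. Hence $\delta=0$ on all of $D$, and $\rho_p(\mathbf 0)=1/2$. But $v(P)=1$ and $v(D)=0$. The threshold in Theorem 9(b) is therefore sharp.

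**Example 12** Let $D$ be an $m$-simplex with $m\ge2$, and let $f$ be $0$ at the vertices and $1$ elsewhere (cf. [9]). Then $g=1$ on $int(D)$. A point whose barycentric coordinates are all less than $1/2$ is not the midpoint of a vertex and a point of $D$. On this set of positive measure no mixture with $\alpha=1/2$ improves the value. So Theorem 8 fails if the weight in (2) is fixed at $1/2$.

## 4 Appendix

We prove the estimate used in Lemma 3. As before, $w_1,\dots,w_k$ are the unit vectors of $\mathbb R^k$, $w_0=-(w_1+\dots+w_k)$, and $M$ and $\gamma$ are given by (3).

The proof combines two known devices: the use of entropy to find a scale at which a measure is nearly uniform (cf. [10]), and the choice of an extremal subset to force expansion (cf. [13]). Gowers and Long [8] obtained a power saving for a related problem on ordered triples. From information theory we use the chain rule, the fact that conditioning does not increase entropy, and Pinsker's inequality. The last states that the total variation distance of two probability measures is at most the square root of half their relative entropy (cf. [3]).

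**Theorem 13** *Let $Q_0\subseteq\mathbb R^k$ be an axis-parallel cube of side $r$, let $A\subseteq Q_0$ and $h:A\to\mathbb R$ be measurable, and let $\epsilon>0$. Suppose that*
$$h(x+tw_i)\ge h(x)+t-\epsilon\tag{10}$$
*whenever $0\le i\le k$, $t>0$ and $x,\,x+tw_i\in A$. Then $|A|\le2(\epsilon/r)^\gamma|Q_0|$.*

*Proof.* By rescaling we may take $r=1$. After removing a null set we may take $A$ and $h$ to be Borel. Suppose that $\eta:=|A|>2\epsilon^\gamma$. Since $2^{1/\gamma}\ge3M$, we have
$$3\epsilon\,\eta^{-1/\gamma}\le1/M.\tag{11}$$
Put $\tau:=M^{-1/3}$. Lengths on a line $x+\mathbb Rw_i$ are measured in the parameter $t$ of $x+tw_i$.

*Step 1: an extremal pair.* Consider pairs $(S,Q)$, where $Q\subseteq Q_0$ is an axis-parallel cube, of side $s$ say, and $S\subseteq A\cap Q$ is a Borel set of positive measure. Let $X$ be uniform on $S$, and let $L_i:=Q\cap(X+\mathbb Rw_i)$ be the chord through $X$. Given $L_i$, the point $X$ is uniform on $S\cap L_i$. Define
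$$\Lambda:=\log\frac{|Q|}{|S|},\qquad\Lambda_i:=\mathbb E\log\frac{|L_i|}{|S\cap L_i|},\qquad\Phi(S,Q):=2\sum_{i=0}^k\Lambda_i-\Lambda+\frac1M\log\frac1s.$$
Fubini's theorem gives $\mathbb E(|L_i|/|S\cap L_i|)\le|Q|/|S|$, so $0\le\Lambda_i\le\Lambda$ by Jensen's inequality.

By the chain rule, the differential entropy of $X$ is at least the sum of the entropies of each coordinate conditioned on all the others. This reads $\log|S|\ge\sum_{i=1}^k\mathbb E\log|S\cap L_i|$, that is, $\Lambda\le\sum_{i=1}^k\Lambda_i$. Consequently
$$\Phi(S,Q)\ge\Lambda+\frac1M\log\frac1s\ge0,\qquad\Phi(A,Q_0)\le2(k+1)\log\frac1\eta.$$
Fix a pair with $\Phi(S,Q)\le\Phi(A,Q_0)$ and
$$\Phi(S,Q)\le\inf\Phi+1/M.\tag{12}$$
For this pair,
$$s^{-1}e^{\Lambda}\le e^{M\Phi(S,Q)}\le\eta^{-1/\gamma}.\tag{13}$$

*Step 2: a median cut.* Let $c$ be a median of $h(X)$, and put
$$S^+:=\{x\in S:h(x)>c\},\qquad S^0:=\{x\in S:|h(x)-c|\le\epsilon\}.$$
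By (10), $S^0$ meets each line parallel to $w_1$ in a set of diameter at most $3\epsilon$. Hence $|S^0|\le3\epsilon s^{k-1}$. Relations (11) and (13) now give
$$\mathbb P(X\in S^0)\le1/M,\qquad q:=\mathbb P(X\in S^+)\in[1/2-1/M,\,1/2].\tag{14}$$
For a chord $L$ oriented by $w_i$, let $J$ be the set of its points that lie at or after some point of $S^+\cap L$. This is a final segment of $L$, possibly empty. By (10),
$$S^+\cap L\subseteq S\cap J\subseteq S^+\cup S^0.\tag{15}$$

*Step 3: $X$ is nearly uniform on chords.* Divide $Q$ into $M^k$ equal cubes. Let $Z$ be the one containing $X$, and let $Z_1,\dots,Z_k$ be its coordinate indices. From the definitions,
$$\mathbb E\,\Lambda_i(S\cap Z,Z)=\Lambda_i-a_i,\qquad\mathbb E\,\Lambda(S\cap Z,Z)=\Lambda-a,$$
where, with $\mathrm{Ent}$ denoting Shannon entropy,
$$a_i:=\mathbb E\log\frac{|S\cap L_i\cap Z|/|S\cap L_i|}{|L_i\cap Z|/|L_i|},\qquad a:=k\log M-\mathrm{Ent}(Z).$$
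The number $a_i\ge0$ is the mean relative entropy of two distributions on the pieces into which the grid cuts $L_i$. One is the conditional distribution of $X$, and the other is normalized length.

For $i\ge1$ we have $a_i=\log M-\mathrm{Ent}(Z_i\mid L_i)$. The chord $L_i$ determines $Z_j$ for $j\ne i$, so the chain rule yields $a\le\sum_{i=1}^ka_i$. Since $\mathbb E\,\Phi(S\cap Z,Z)\ge\inf\Phi$, relation (12) gives
$$\sum_{i=0}^ka_i\le2\sum_{i=0}^ka_i-a\le\frac{1+\log M}{M}\le2\tau^2.$$
Let $\xi_i$ be the total variation distance of the two distributions on the pieces of $L_i$. By the inequalities of Pinsker and Jensen, $\mathbb E\xi_i\le\tau$.

For the rest of this step and in Step 4 we use coordinates in which $Q=[0,1]^k$. This affects neither the probabilities nor (15). Put
$$\psi(x):=\min_{1\le j\le k}\min\{x_j,1-x_j\},\qquad\kappa_i:=\sup_I\Big|\mathbb P(X\in I\mid L_i)-\frac{|I|}{|L_i|}\Big|\le1,$$
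where $I$ runs over the subintervals of $L_i$. Each piece has length at most $1/M$, and an interval cuts at most two pieces. Hence $\kappa_i\le\xi_i+2/(M|L_i|)$.

For $i\ge1$ we have $|L_i|=1$, so $\mathbb E\kappa_i\le3\tau$. It follows that
$$\mathbb P(\psi(X)\le b)\le2kb+6k\tau\le8kb\qquad(b\ge\tau).\tag{16}$$
Since $|L_0|\ge\psi(X)$, relation (16) with $b=\tau$ gives $\mathbb E\kappa_0\le\tau+2/(M\tau)+8k\tau\le11k\tau$. Altogether,
$$\sum_{i=0}^k\mathbb E\kappa_i\le14k\tau.\tag{17}$$

*Step 4: most chords lie almost entirely on one side of the cut.* Put
$$q_i:=\mathbb P(X\in S^+\mid L_i),\qquad b_i:=\mathbb P(X\in S^0\mid L_i),\qquad\mu_i:=\min\{q_i,1-q_i\}.$$
Fix a chord $L_i$ with final segment $J$ as in (15). Let $z$ be the initial point of $J$, or the end of the chord if $J$ is empty.

Along the chord, $\psi$ is concave, vanishes at both ends, and has slope $\psi'\in\{1,0,-1\}$. Thus $\psi'1_J$ is the difference of the indicators of two intervals. Its average with respect to length is $-\psi(z)/|L_i|$. Using $|L_i|\le1$ and (15), we obtain
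$$\psi(z)\le-\mathbb E\big[1_{S^+}(X)\,\psi'(X)\mid L_i\big]+2\kappa_i+b_i.$$
Let $\omega:=|J|/|L_i|$. Concavity gives $\psi(z)\ge\min\{\omega,1-\omega\}\max_{L_i}\psi$, and (15) gives $|q_i-\omega|\le\kappa_i+b_i$. Since $X$ has a density, $\psi'(X)=\nabla\psi(X)^\top w_i$ almost surely. Therefore, almost surely,
$$\mu_i\,\psi(X)\le-\mathbb E\big[1_{S^+}(X)\,\nabla\psi(X)^\top w_i\mid L_i\big]+3\kappa_i+2b_i.$$
Take expectations and sum over $i$. The gradient terms cancel, because $w_0+\dots+w_k=\mathbf 0$. By (14) and (17),
$$\sum_{i=0}^k\mathbb E[\mu_i\psi(X)]\le42k\tau+\frac{2(k+1)}M\le46k\tau.$$
Now use $\mu_i\le1/2$ and (16) with $b=\sqrt\tau$ to get
$$\mathbb E\mu_i\le4k\sqrt\tau+46k\sqrt\tau=50k\sqrt\tau.\tag{18}$$

*Step 5: the cut lowers $\Phi$.* Let $\chi(t):=-t\log t-(1-t)\log(1-t)$. This function satisfies $\chi(t)\le2\sqrt{\min\{t,1-t\}}$.

Consider the pairs $(S^+,Q)$ and $(S\setminus S^+,Q)$, with weights $q$ and $1-q$. The weighted mean of their values of $\Lambda$ is $\Lambda+\chi(q)$, and that of $\Lambda_i$ is $\Lambda_i+\mathbb E\chi(q_i)$. The weighted mean of $\Phi$ is at least $\inf\Phi$. By (12), (18) and Jensen's inequality,
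$$\chi(q)\le\frac1M+2\sum_{i=0}^k\mathbb E\chi(q_i)\le\frac1M+4(k+1)\sqrt{50k}\;\tau^{1/4}\le\frac1M+57k^{3/2}M^{-1/12}.$$
By (3) the right side equals $1/M+57/120$, which is less than $1/2$. On the other hand, (14) gives $\chi(q)\ge\chi(2/5)>1/2$. This contradiction proves the theorem. $\square$
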